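\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}

\title{Exponential inequalities for nonlinear statistics under sampling designs, and their limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study Lipschitz statistics of a sample of fixed size $n$ when the draw by draw martingale of the design has bounded increments, which is the property used by Chauvet and Gerber to obtain an exponential inequality for the Horvitz-Thompson estimator. We prove that this property yields an exponential inequality for every Lipschitz statistic, but not at the rate $\sqrt n$: for increments bounded by a large constant $C$, the worst-case fluctuations are $n^{1-\Theta(1/C)}$. Our main result is that the rate $\sqrt n$ is lost even under the conditional Sen-Yates-Grundy conditions. Under these conditions the fluctuations are at most of order $n^{2/3}$, and they can reach $n^{1/2+c/\log\log n}$. Contrary to what has been stated, the conditions therefore imply neither conditional negative association nor the inequality of Pemantle and Peres. Lastly, we show that both properties do hold for Chao's procedure, Till\'e's elimination procedure and the generalized Midzuno method, and that Brewer's method is not negatively associated.
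\end{abstract}

\section{Introduction}\label{sec:intro}

In this paper we determine to what extent conditions on pairs of units control the nonlinear statistics of a sample. The statistics we consider are Lipschitz: they change by at most one when a sampled unit is replaced by another. Up to a scale factor, examples include the Kolmogorov distance between the Horvitz-Thompson estimator of a distribution function and its target, the number of units that are unique in the sample for some key variables, and the length of the shortest tour through the sampled locations. For $n$ independent draws, every such statistic has sub-Gaussian fluctuations of order at most $\sqrt n$ \citep{mcd:89}. \citet{pem:14} proved the same for fixed-size designs that are conditionally negatively associated (CNA).

The CNA property is hard to verify. \citet{cha:ger:20} proposed to work instead with the conditional Sen-Yates-Grundy conditions, which ask that two units be negatively correlated given that any set of other units is selected. They showed that these conditions bound the increments of a martingale representation of the design, and deduced an exponential inequality for the Horvitz-Thompson estimator. They also stated, by appeal to the theorem of \citet{fed:mih:92}, that the conditions are equivalent to CNA, and hence give the inequality of Pemantle and Peres. However, the Feder-Mihail theorem requires conditioning on the exclusion of units as well as on their inclusion. To our knowledge, the behaviour of Lipschitz statistics was thus unknown under the conditional Sen-Yates-Grundy conditions, and also under the weaker assumption of bounded increments, which is the one-sided $\ell_\infty$-independence of \citet{kks:22}.

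We obtain a positive and a negative answer. Bounded increments are enough for a deviation of size $n\epsilon$ to have a probability exponentially small in $n$. But the fluctuations need not be of order $\sqrt n$. When the increments are bounded by $C$, their worst-case exponent lies between $1-c_0/C$ and $1-1/(C+1)$. Above all, we construct designs that satisfy all the conditional Sen-Yates-Grundy conditions, and under which a Lipschitz statistic has fluctuations exceeding $\sqrt n$ by more than any power of $\log n$. The inequality of Pemantle and Peres thus fails under these conditions, whatever constants are put in it.

As a by-product, we settle the status of the four designs examined by \citet{cha:ger:20}. Their proof that Chao's procedure, Till\'e's elimination procedure and the generalized Midzuno method are CNA goes through the equivalence above, and this conclusion has since been used \citep{dav:26}. We give a direct proof of it. They also asked whether Brewer's method is negatively associated, and we show that it is not.

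For the upper bounds, we set aside the last draws and apply a coupling argument to the others. For the lower bounds, we use statistics about which nothing can be learned until almost all the sample is known. In the main construction, many such statistics become visible one after the other, each one follows a previous statistic with a small coefficient, and a Riesz product adds up these small effects without increasing the Lipschitz constant.

Section \ref{sec:prel} contains the notation, the assumptions and an inequality for subsamples (Theorem \ref{th:sub}). Section \ref{sec:bounded} gives the upper and lower bounds for designs with bounded increments (Theorems \ref{th:upper} and \ref{th:lower}), and compares them with earlier work. The main result (Theorem \ref{th:main}) is in Section \ref{sec:syg}, and Brewer's method is treated in Section \ref{sec:brewer}. Section \ref{sec:conc} concludes. The proofs are given in the appendix.

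\section{Preliminaries}\label{sec:prel}

\subsection{Set-up and notation}

A random sample $S$ of fixed size $n$ is selected in a finite population $U$ of size $N$, and $I_k$ is the indicator of the event $\{k\in S\}$. A set $A\subset U$ is \emph{feasible} if $Pr(A\subset S)>0$. For such a set we write
\[
\pi_{k|A}=Pr(k\in S\mid A\subset S),\qquad \pi_{kl|A}=Pr(k,l\in S\mid A\subset S),
\]
and we omit $A$ when it is empty. A function $f$, defined on subsets of $U$ of a given size, is called \emph{Lipschitz} if
\[
|f(s)-f(s')|\le |s\setminus s'|\quad\text{for all } s,s'.
\]
We denote the standard deviation by $\sd$.

The design is negatively associated (NA) if two non-decreasing functions of disjoint sets of indicators always have a non-positive covariance. It is CNA if this remains true given the values of any set of indicators. With our normalization, the result of \citet{pem:14} is that a CNA design of size $n$ satisfies
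\begin{equation}\label{eq:PP}
Pr\{f(S)-\E f(S)\ge n\epsilon\}\le\exp(-n\epsilon^2/2)
\end{equation}
for every Lipschitz $f$ and every $\epsilon>0$.

\subsection{Martingale representation}

Let $J_1,\dots,J_n$ be the units of $S$ listed in uniformly random order, and let $S_t=\{J_1,\dots,J_t\}$. Thus $S_t$ is a simple random subsample of $S$. We have
\begin{equation}\label{eq:draw}
Pr(J_{t+1}=k\mid J_1,\dots,J_t)=\frac{\rho_{S_t}(k)}{n-t},\qquad\text{where }\rho_A(k)=\pi_{k|A}\one\{k\notin A\}.
\end{equation}
The vectors $(\pi_{k|S_t})_{k\in U}$ form a martingale, which starts at the inclusion probabilities and ends at the indicators. This is the draw by draw representation of \citet{cha:ger:20}.

\subsection{A preliminary result}

Our upper bounds start from the following inequality for a subsample that leaves out $r$ units.

\begin{theo}\label{th:sub}
Let $\gamma\ge1$ be such that $\|\rho_{A\cup\{k\}}-\rho_A\|_1\le\gamma$ whenever $A\cup\{k\}$ is feasible. Let $0\le r<n$ and $m=n-r$. Then, for every Lipschitz function $g$ on the subsets of size $m$ and every $x>0$,
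\[
Pr\{g(S_m)-\E g(S_m)\ge x\}\le\exp\left\{-\frac{2x^2}{m}\Big(\frac{r+1}{n}\Big)^{2\gamma}\right\}.
\]
\end{theo}

The usual rate is therefore available as soon as a fixed proportion of the sample is dropped at random, as in two-phase sampling. The question is what happens when the whole sample is used.

\subsection{Assumptions}

We work under one of the following two assumptions.
\begin{enumerate}[label=($H_{\arabic*}$)]
\item\label{H1} For every feasible $A$ and all distinct $k,l\notin A$, we have $\pi_{kl|A}\le\pi_{k|A}\,\pi_{l|A}$.
\item\label{H2} For a given constant $C\ge2$, and whenever $A\cup\{k\}$ is feasible,
\[
\sum_{l\in U}\big|\pi_{l|A\cup\{k\}}-\pi_{l|A}\big|\le C .
\]
\end{enumerate}
Assumption \ref{H1} is the set of conditional Sen-Yates-Grundy conditions. Assumption \ref{H2} bounds the increments of the martingale, and gives sub-Gaussian tails at the rate $\sqrt n$ for all linear statistics with bounded coefficients \citep[Theorem 1]{cha:ger:20}.

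Under \ref{H1}, the vector $\rho_A$ decreases when a unit is added to $A$, and its total mass $n-|A|$ decreases by one. Hence \ref{H1} implies \ref{H2} with $C=2$, and Theorem \ref{th:sub} applies with $\gamma=1$. Under \ref{H2} it applies with $\gamma=C+1$.

\section{Sampling designs with bounded increments}\label{sec:bounded}

\begin{theo}\label{th:upper}
Let $f$ be Lipschitz and $\epsilon>0$. If Assumption \ref{H2} holds, then
\[
Pr\{f(S)-\E f(S)\ge n\epsilon\}\le\exp\{-2n(\epsilon/2)^{2C+4}\},\qquad \sd f(S)\le K_C\,n^{1-\frac1{C+1}},
\]
where $K_C$ depends only on $C$. If Assumption \ref{H1} holds, then
\[
Pr\{f(S)-\E f(S)\ge n\epsilon\}\le\exp(-n\epsilon^4/8),\qquad \sd f(S)\le 2n^{2/3}.
\]
\end{theo}

These bounds involve neither the population size nor the inclusion probabilities. The next result shows that the exponent of $n$ has the right dependence on $C$, up to the value of an absolute constant.

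\begin{theo}\label{th:lower}
There is an absolute constant $c_0$ with the following property. For every $C\ge c_0$ and every sufficiently large $n$, there exist a design of size $n$ satisfying \ref{H2} and a Lipschitz function $f$ such that
\[
Pr\big\{f(S)-\E f(S)\ge n^{1-c_0/C}\big\}\ge 1/4 .
\]
\end{theo}

The range of a Lipschitz statistic is at most $n$. Bounded increments are thus compatible with fluctuations that are almost as large as possible, even though all linear statistics concentrate at the rate $\sqrt n$.

\subsection{Comparison with \citet{kks:22}}

\citet{kks:22} prove that $\ell_\infty$-independence gives Chernoff bounds for sums of scalars and for sums of positive semi-definite matrices. As compared with independent sampling, only a factor depending on $C$ is lost in the exponent. Theorem \ref{th:lower} shows that the bounded difference inequality has no such extension.

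Assumption \ref{H2} also bounds the covariance matrix of the indicators, given $A\subset S$, by $C\operatorname{diag}(\pi_{k|A})$. This is a form of the spectral independence of \citet{alo:20}. For strongly log-concave designs the same bound holds with $1$ in place of $C$, and Lipschitz statistics do concentrate at the rate $\sqrt n$ \citep{cgm:21}. Theorem \ref{th:main} below shows that the constant $2$ is already too large for this conclusion.

\subsection{Comparison with \citet{eld:sha:22}}

The closest earlier result to Theorem \ref{th:upper} is due to \citet{eld:sha:22}. They assume that all the exponential tilts of a measure on the $N$-dimensional cube have a bounded covariance matrix, and bound the variance of a Lipschitz function by a multiple of $N^{2-c}$ for some $c>0$. Their assumption differs from ours, and their bound carries no information when the sampling fraction is very small. Our variance bound is in terms of $n$. Its proof combines Theorem \ref{th:sub} with the local-to-global variance argument of \citet{ale:lau:20} and \citet{che:eld:22}.

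\section{The conditional Sen-Yates-Grundy conditions}\label{sec:syg}

The designs of Theorem \ref{th:lower} are mixtures over a hidden parameter, and their construction needs a large value of $C$. Assumption \ref{H1} is much more restrictive, since it prescribes the sign of every conditional covariance. Our main result is that it still does not give the rate $\sqrt n$.

\begin{theo}\label{th:main}
There is an absolute constant $c>0$ with the following property. For every sufficiently large $n$, there exist a design of size $n$ satisfying \ref{H1} and a Lipschitz function $f$ such that
\[
Pr\Big\{f(S)-\E f(S)\ge n^{\frac12+\frac{c}{\log\log n}}\Big\}\ge 1/4 .
\]
\end{theo}

The idea is as follows. The units are divided into blocks and carry signs. Let $Y_i$ be the standardized sum of the signs drawn in block $i$, and let $Q_j$ be the standardized sum over the blocks of $\sin(\lambda_jY_i)$, for rapidly increasing frequencies $\lambda_j$. While a proportion $s$ of the sample remains to be drawn, $Q_j$ is unpredictable if $\lambda_j^2s\gg1$, and almost determined if $\lambda_j^2s\ll1$. At the same time, a statistic $G$ such that $\sqrt n\,G$ is Lipschitz is known up to $\sqrt s$.

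We can thus shift the mean of $Q_j$ by $\kappa\lambda_jG$, with $\kappa$ small. The correlations that this creates matter only while $\lambda_j^2s$ is of order one, and they are dominated by the negative correlation due to the fixed size. Since different frequencies act at different times, $K$ of them cost no more than one. A Riesz product then provides a new statistic, with the same Lipschitz constant as $G$, whose mean is a multiple of $\kappa\sqrt K\,G$. For a large $K$ the fluctuations are doubled, and the operation can be repeated about $\log n/\log\log n$ times. Most of the proof is devoted to obtaining \ref{H1} for \emph{every} feasible set, however atypical.

\subsection{Comparison with \citet{pem:14}}

By Theorem \ref{th:main}, no bound of the form $c_1\exp(-c_2n\epsilon^2)$ holds under \ref{H1}. In particular \eqref{eq:PP} cannot be applied under this assumption alone, as is done in \citet[Section 3.2]{cha:ger:20}. Their own inequality for the Horvitz-Thompson estimator is proved directly from \ref{H1} and is not affected.

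If one only wants to separate \ref{H1} from negative association, a small example is enough.

\begin{prop}\label{pr:notNA}
There is a design with $N=6$ and $n=2$ which satisfies \ref{H1} and is not NA.
\end{prop}

\subsection{Three classical procedures}

We now turn to Chao's procedure \citep{cha:82}, Till\'e's elimination procedure \citep{til:96} and the generalized Midzuno method \citep{dev:til:98}. A design is strongly Rayleigh if its generating polynomial $\E\prod_{k\in S}z_k$ does not vanish when all the $z_k$ have a positive imaginary part. Such a design is CNA \citep{bbl:09}, and \citet{bra:jon:12} used this fact for several other sampling methods.

\begin{prop}\label{pr:SR}
Chao's procedure, Till\'e's elimination procedure and the generalized Midzuno method are strongly Rayleigh. They are therefore CNA, and they satisfy \ref{H1} and \eqref{eq:PP}.
\end{prop}

\section{Brewer's method}\label{sec:brewer}

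In the method of \citet{bre:75}, suppose that $q$ units remain to be drawn, and let $\tilde\pi_k$ be the inclusion probabilities of the units not yet selected, rescaled so that they sum to $q$. The next unit is drawn with probabilities proportional to $\tilde\pi_k(q-\tilde\pi_k)/(1-\tilde\pi_k)$. The following example answers the question of \citet{cha:ger:20}.

\begin{prop}\label{pr:brewer}
For $n=3$ and the inclusion probabilities $(0.99,\,0.99,\,0.34,\,0.34,\,0.34)$, Brewer's method gives $\pi_{12}>\pi_1\pi_2$. Hence Brewer's method is not NA in general.
\end{prop}

\section{Conclusion}\label{sec:conc}

A bound on the increments of the draw by draw martingale gives an exponential inequality for every Lipschitz statistic. It gives the rate $\sqrt n$ for linear statistics and for statistics of a subsample, but not for nonlinear statistics of the whole sample, even under the conditional Sen-Yates-Grundy conditions. The designs that show this are built for the purpose. Their role is to establish that a proof of \eqref{eq:PP} for a given procedure must use more than these conditions.

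We have not found the exact worst-case order under \ref{H1}, which lies between $n^{1/2+c/\log\log n}$ and $n^{2/3}$. It would also be interesting to know whether the rate $\sqrt n$ is recovered when the bound in \ref{H2} is imposed after conditioning on exclusions too.

\newpage
\appendix

\section{Proofs}

\subsection{Proof of Theorem \ref{th:sub}}

Let $A,A'$ be feasible sets of size $u$, and let $D=|A\setminus A'|$. Each is obtained by adding $D$ units to $A\cap A'$, so that $\|\rho_A-\rho_{A'}\|_1\le2\gamma D$. By \eqref{eq:draw}, the next draws from $A$ and from $A'$ can be coupled so as to differ with probability at most $\gamma D/(n-u)$. The value of $D$ is unchanged if they agree, and increases by at most one otherwise. Its expectation is therefore multiplied by at most
\[
1+\frac{\gamma}{n-u}\le\Big(\frac{n-u+1}{n-u}\Big)^{\gamma}.
\]
Given $J_1,\dots,J_{t-1}$, two values of $J_t$ lead to sets with $D\le1$. Applying the coupling for $u=t,\dots,m-1$, we find that the corresponding values of $\E\{g(S_m)\mid J_1,\dots,J_t\}$ differ by at most
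\begin{equation}\label{eq:ct}
c_t=\Big(\frac{n-t+1}{r+1}\Big)^{\gamma}\le\Big(\frac n{r+1}\Big)^\gamma .
\end{equation}
The Azuma-Hoeffding inequality for increments of conditional range at most $c_t$ gives the bound $\exp(-2x^2/\sum_{t\le m}c_t^2)$. \qed

\subsection{Proof of Theorem \ref{th:upper}}

For $m=n-r$ and $|T|=m$, let $g(T)=\min_s\{f(s)+|T\setminus s|\}$, where $s$ runs over the possible samples. The function $g$ is Lipschitz, and
\begin{equation}\label{eq:approx}
0\le f(S)-g(S_m)\le r .
\end{equation}
For the tail bounds we may suppose that $\epsilon\le1$. Take $r=\lfloor n\epsilon/2\rfloor$ and apply Theorem \ref{th:sub} with $x=n\epsilon/2$. This gives the bound $\exp\{-2n(\epsilon/2)^{2\gamma+2}\}$, with $\gamma=C+1$ or $\gamma=1$.

We turn to the variance. Suppose that $2r\le n$, and let $V_t=\E\Var\{g(S_m)\mid S_t\}$. Fix $t<n-2r$, work conditionally on $S_t=A$, and put $q=n-t$ and $q'=m-t$. Let $b$ be a function on $U\setminus A$ with $\E b(J_{t+1})=0$, and write $v=\E b(J_{t+1})^2$ and $v'=\E b(J_{t+1})b(J_{t+2})$. Since $\Cov(I_k,I_l)=\pi_{k|A}(\pi_{l|A\cup\{k\}}-\pi_{l|A})$, Assumption \ref{H2} yields
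\[
qv+q(q-1)v'=\Var\sum_{k\notin A}b(k)I_k\le\sum_{k,l\notin A}b(k)^2|\Cov(I_k,I_l)|\le Cqv .
\]
The average $\bar b$ of $b$ over $S_m\setminus A$ therefore satisfies $\Var\bar b\le\alpha v$, where
\[
1-\alpha=\Big(1-\frac1{q'}\Big)\Big(1-\frac{C-1}{q-1}\Big).
\]
Choose $b(k)=\E\{g(S_m)\mid J_{t+1}=k\}-\E g(S_m)$. By exchangeability $v=\Cov\{g(S_m),\bar b\}$, and so $v\le\alpha\Var g(S_m)$. This proves that $V_{t+1}\ge(1-\alpha)V_t$. If $r\ge C-1$, it follows that
\[
V_{n-2r}\ge V_0\,\frac rm\prod_{q=2r+1}^n\Big(1-\frac{C-1}{q-1}\Big).
\]
On the other hand, $c_t\le2^\gamma$ in \eqref{eq:ct} for $t>n-2r$, whence $V_{n-2r}\le4^{\gamma-1}r$.

Under \ref{H2} we get $V_0\le K'_C(n/r)^Cr$, while $\sd f(S)\le V_0^{1/2}+r/2$ by \eqref{eq:approx}. The choice $r=\lceil n^{C/(C+1)}\rceil$ is allowed for large $n$ and gives the result, smaller values of $n$ being absorbed in $K_C$.

Under \ref{H1}, we have $C=2$ and $\gamma=1$, and the product equals $(2r-1)/(n-1)$. Thus $V_0\le n^2/r$, and $r=\lceil n^{2/3}\rceil$ gives $\sd f(S)\le2n^{2/3}$. If this value of $r$ exceeds $n/2$, we simply use $\sd f(S)\le n/2<r\le 2n^{2/3}$. \qed

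\subsection{Sampling designs built from exchangeable sequences}

Let $X_1,\dots,X_n$ be exchangeable, with values in a finite set $\mathcal X$ of \emph{types}. We give each draw a label, chosen uniformly among the elements of $\{1,\dots,3n\}$ not yet used with its type. This defines a design of size $n$ on $U=\mathcal X\times\{1,\dots,3n\}$. A \emph{history} $a$ is a value of $(X_1,\dots,X_{n-r})$ of positive probability, and $r$ always denotes the number of remaining draws. We write $p(\cdot|a)$ for the law of the next type.

\begin{lemma}\label{lem:transfer}
Consider all the histories $a$ with $r\ge2$, and all the types $x$ with $p(x|a)>0$.
\begin{enumerate}[label=(\roman*)]
\item If $p(x'|a,x)\le\{1+1/(2r)\}\,p(x'|a)$ always holds, the design satisfies \ref{H1}.
\item If $r\|p(\cdot|a,x)-p(\cdot|a)\|_1\le C-2$ always holds, the design satisfies \ref{H2}.
\end{enumerate}
\end{lemma}

\begin{proof}
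The labelled sequence is exchangeable, so it has the law of $(J_1,\dots,J_n)$. Let $A$ have the types $a$, of which $n_x$ are equal to $x$. For distinct $k,l\notin A$ of types $x,x'$, equation \eqref{eq:draw} gives
\[
\pi_{l|A}=\frac{r\,p(x'|a)}{3n-n_{x'}},\qquad
\pi_{l|A\cup\{k\}}=\frac{(r-1)\,p(x'|a,x)}{3n-n_{x'}-\one\{x=x'\}} .
\]
In case (i), the second quantity is at most $(1-\frac1r)(1+\frac1{2r})(1+\frac1{2n})\le1$ times the first. In case (ii), summing over the labels shows that the left-hand side of \ref{H2} is at most
\[
(1-\pi_{k|A})+\pi_{k|A}+\sum_{x'}|(r-1)p(x'|a,x)-rp(x'|a)|\le C .
\]
Both assumptions are trivially true when $|A|\ge n-1$.
\end{proof}

In the next two proofs we exhibit a Lipschitz $f$ such that $f(S)\ge x_n$ and $f(S)\le-x_n$ both have probability at least $1/4$, where $x_n$ is the stated deviation. This is enough, since we may change the sign of $f$ so that $\E f(S)\le0$.

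\subsection{Proof of Theorem \ref{th:lower}}

\subsubsection{A single level}

Let a type be a pair $(b,\sigma)$, made of a block $b\in\{1,\dots,m\}$ and a sign $\sigma$, with $m$ even. The parity $\chi_b$ of block $b$ is $(-1)^b$ times the product of the signs drawn in this block. Let $p_t$ be the law of $n$ draws whose density with respect to the uniform law is proportional to $\prod_b(1+t\chi_b)$. Let $g(a,t)$ be the expectation of this product under the uniform law, given the history $a$.

\begin{lemma}\label{lem:level}
Suppose that $m^2\ge n$, and that $1/m$, $\beta$ and $\beta n/m$ are smaller than a suitable absolute constant. For $|t|\le\beta$ and $2\le r\le n$ we have, with absolute constants,
\begin{enumerate}[label=(\roman*)]
\item $-\partial_t^2\log g(a,t)\ge c\,m\,\ee^{-2r/m}$;
\item $\partial_t\log p_t(x|a)=O(\ee^{-r/m})$;
\item $\|p_t(\cdot|a,x)-p_t(\cdot|a)\|_1=O(\beta/m)$.
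\end{enumerate}
\end{lemma}

\begin{proof}
In this proof $\chi_b$ denotes the parity after $a$, and $z_b=1+t\chi_b$. Under the uniform law, the blocks that receive a further draw end with independent uniform parities. Therefore, if $V$ is the set of the other blocks,
\[
g(a,t)=\E\prod_{b\in V}z_b=\sum_{k=0}^m e_k(\chi)\,t^k\,(1-k/m)^r,
\]
where $e_k$ is the elementary symmetric polynomial of degree $k$. This means that $y^mg(a,1/y)=(m^{-1}y\,\partial_y)^r\prod_b(y+\chi_b)$. By Rolle's theorem, $g(a,t)=\prod_l(1+\omega_lt)$ with all $\omega_l\in[-1,1]$. With $\Sigma=\sum_b\chi_b$, the first two coefficients give
\begin{equation}\label{eq:roots}
\sum_l\omega_l=\Sigma\Big(1-\frac1m\Big)^r,\qquad
\sum_l\omega_l^2=\Sigma^2\Big(1-\frac1m\Big)^{2r}-(\Sigma^2-m)\Big(1-\frac2m\Big)^r .
\end{equation}
The second sum is at least $m(1-2/m)^r$. Since $-\partial_t^2\log g\ge\frac14\sum_l\omega_l^2$, this proves (i).

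For $q\le n$, let $\mu_{q,z}$ be the law on $\{1,\dots,m\}^q$ proportional to $\prod_{b\in V}z_b$, where $V$ is the set of blocks that do not appear. Given the other coordinates, one coordinate equals $b$ with a probability proportional to $1$ if $b$ already appears, and to $1/z_b$ if not. These probabilities are $\{1+O(\beta)\}/m$, so that
\begin{equation}\label{eq:unhit}
u_b:=\mu_{q,z}(b\in V)=O(\ee^{-q/m}).
\end{equation}
Moreover, changing one other coordinate changes this conditional law by $O(\beta/m)$ in total variation.

We use the comparison argument of \citet{dob:70}. Let $\mu'$ be a positive law on a product subset of $\{1,\dots,m\}^q$, whose one-coordinate conditional laws are within $\delta$ of those of $\mu_{q,z}$. Run the two Gibbs samplers with the same random coordinate and optimally coupled updates. A stationary law of the pair is a coupling of $\mu_{q,z}$ and $\mu'$, for which the number $D$ of disagreements satisfies $\E D\le q\{\delta+O(\beta/m)\E D\}$. Hence $\E D\le2q\delta$. Each disagreement affects at most two elements of $V$, and so
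\begin{equation}\label{eq:dob}
\sum_b|\mu_{q,z}(b\in V)-\mu'(b\in V)|\le4q\delta .
\end{equation}

For $x=(b,\sigma)$ we have, with $q=r-1$,
\begin{equation}\label{eq:next}
p_t(x|a)\ \propto\ 1+\psi_xu_b,\qquad \psi_x=t(\sigma-1)\chi_b/z_b ,
\end{equation}
where $\psi_x=O(\beta)$ and $\partial_t\psi_x=O(1)$. Apply \eqref{eq:dob} to $\mu'=\mu_{q,z}(\cdot\mid b\in V)$, for which $\delta=O(1/m)$. We obtain
\[
\partial_t\log u_b=\sum_{b'}\frac{\chi_{b'}}{z_{b'}}\{\mu'(b'\in V)-u_{b'}\}=O(r/m).
\]
Together with \eqref{eq:unhit}, this gives $\partial_t(\psi_xu_b)=O(\ee^{-r/m})$, and (ii) follows.

Finally, $p_t(\cdot|a)$ is an average of the laws $p_t(\cdot|a,\tilde x)$, so that it is enough to compare two of them. The corresponding parities differ in at most two blocks. In \eqref{eq:next}, at most four of the $2m$ numbers $\psi_x$ are changed, and the vector $(u_b)$ changes by $O(r\beta/m)=O(1)$ in $\ell_1$ norm, by \eqref{eq:dob} with $\delta=O(\beta/m)$. The weights thus change by $O(\beta)$ in total, which proves (iii).
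\end{proof}

\subsubsection{Proof of the theorem}

Fix $\eta\ge16$ and let $L=\lfloor\sqrt\eta\,\log n/(\eta+4)\rfloor$. For $j=0,\dots,L$, let $m_j$ be an even integer closest to $n\ee^{-j/\sqrt\eta}$, and put
\[
\beta_j=m_j^{-1/2}(n/m_j)^{\eta/2}.
\]
Since $n/m_L$ is of order $n^{1/(\eta+4)}$, we have $n\sum_j\beta_j/m_j\to0$, and Lemma \ref{lem:level} applies to each pair $(m_j,\beta_j)$ for large $n$. A type now consists of one block and one sign at each level $j$. We draw $(\theta,X_1,\dots,X_n)$, with $\theta\in[-1,1]$, from the density proportional to
\[
\prod_{j=0}^L\prod_{b=1}^{m_j}(1+\theta\beta_j\chi_{j,b})
\]
with respect to the uniform law. The sequence $(X_t)$ is exchangeable, and the levels are independent given $\theta$.

\emph{Bounded increments.} Fix a history $a$ with $r\ge2$, and let
\[
\Lambda_1=\sum_j\beta_j\ee^{-r/m_j},\qquad \Lambda_2=\sum_jm_j\beta_j^2\ee^{-2r/m_j}.
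\]
Write $p^\theta$ for the law given $\theta$. By Lemma \ref{lem:level}(ii), $\partial_\theta\log p^\theta(x|a)=O(\Lambda_1)$, and $\Lambda_1\le1$. By Lemma \ref{lem:level}(i), the logarithm of the density of $\theta$ given $a$ has a second derivative at most $-c\Lambda_2$. The inequality of \citet{bra:lie:76} then shows that, given $a$, the standard deviation of $p^\theta(x|a)$ is $O(\Lambda_1\Lambda_2^{-1/2})\,p(x|a)$. By Bayes' formula and Lemma \ref{lem:level}(iii),
\begin{align*}
\|p(\cdot|a,x)-p(\cdot|a)\|_1
&\le O\Big(\sum_j\frac{\beta_j}{m_j}\Big)+\sum_{x'}\frac{|\Cov\{p^\theta(x|a),p^\theta(x'|a)\mid a\}|}{p(x|a)}\\
&=O\Big(\frac1n+\frac{\Lambda_1^2}{\Lambda_2}\Big).
\end{align*}
With $y_j=r/m_j$, we have
\[
\frac{r\Lambda_1^2}{\Lambda_2}=\frac{\big(\sum_jy_j^{(\eta+1)/2}\ee^{-y_j}\big)^2}{\sum_jy_j^{\eta}\ee^{-2y_j}} .
\]
The numbers $\log y_j$ increase by steps between $\frac12\eta^{-1/2}$ and $2\eta^{-1/2}$, and $y_0\le2$. Let $y_*=(\eta+1)/2$. The derivative of $\log(y^{y_*}\ee^{-y})$ with respect to $\log y$ is $y_*-y$, which exceeds $\sqrt\eta/4$ in absolute value when $|\log(y/y_*)|\ge\eta^{-1/2}$. Apart from a bounded number of them, the terms in the numerator therefore decrease by a factor at most $\ee^{-1/8}$ at each step away from $y_*$. Their sum is at most a constant times the largest term, which has $y_j\le\eta$. It follows that $r\Lambda_1^2/\Lambda_2=O(\eta)$. By Lemma \ref{lem:transfer}, the design satisfies \ref{H2} with $C=K_0\eta$, for an absolute constant $K_0$.

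\emph{Fluctuations.} For the empty history, $\Sigma=0$ in \eqref{eq:roots} and $g$ is an even function of $t$. Since $y-y^2\le\log(1+y)\le y$ for $|y|\le1/2$, the marginal density of $\theta$ is proportional to an even function with values between
\[
\exp\Big\{-\sum_j(n/m_j)^\eta\ee^{-2n/m_j}\Big\}\quad\text{and}\quad1 .
\]
The sum is bounded in terms of $\eta$ only. There is thus $c_\eta>0$ such that $\theta\ge c_\eta$ and $\theta\le-c_\eta$ each have probability at least $2/5$.

The function $f=\frac14\sum_b\chi_{L,b}$ is Lipschitz. By \eqref{eq:unhit}, with a probability tending to one, every block of level $L$ receives a draw. Given this event and $\theta$, the parities $\chi_{L,b}$ are independent with mean $\theta\beta_L$. As $m_L\beta_L^2\to\infty$, the difference $4f/(m_L\beta_L)-\theta$ tends to zero in probability. Now $m_L\beta_L$ is of order $n^{1-5/(2\eta+8)}$, which is much larger than $n^{1-3/\eta}$. The theorem follows with $c_0=16K_0$ and $\eta=C/K_0$. \qed

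\subsection{Proof of Theorem \ref{th:main}}

\subsubsection{Construction of the design}

Let $b_0>0$ be a small constant and $K$ a large integer, and set
\begin{gather*}
\kappa=(32/K)^{1/2},\qquad d=\lfloor n^{1/10}\rfloor,\qquad M=d^{\,b_0},\qquad h=(d/n)^{1/2},\\
B=\lceil nd^{-3/4}\rceil,\qquad \ell=\lceil\log d\rceil,\qquad\lambda_j=\ell^j .
\end{gather*}
Let $L$ be the largest integer such that $\lambda_{KL}\le M^{1/4}$. It is of order $\log n/\log\log n$. The indices $j=1,\dots,KL$ are divided into $L$ \emph{stages} of $K$ consecutive indices, and $e(j)=\lceil j/K\rceil$ is the stage of $j$.

We write $M^{O(1)}$ for a quantity whose absolute value is bounded, for large $n$, by a power of $M$ with an absolute exponent. Only finitely many such exponents occur, and $b_0$ is fixed first, so that all these quantities are at most $d^{1/8}$. In particular $\log d=O(\log M)$. The constants in $O(\cdot)$ do not depend on $K$, which is fixed next. The symbol $o(\cdot)$ refers to $n\to\infty$. All the estimates are uniform over the histories.

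Fix a smooth function $\vartheta:\R\to[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

\emph{The statistics.} For each stage $e$, let $\phi_e$ be the trigonometric polynomial of mean zero with derivative
\[
\phi_e'(y)=\frac12\operatorname{Im}\prod_{j:\,e(j)=e}\big\{1+\mathrm iK^{-1/2}\cos(\lambda_jy)\big\}.
\]
This is the complex Riesz product of \citet{sal:zyg:47}. We have $|\phi_e'|\le\frac12(1+1/K)^{K/2}\le1$, and $|\phi_e|\le1$ since $\phi_e$ has period $2\pi/\ell$. The sums $\sum_j\varepsilon_j\lambda_j$ with $\varepsilon_j\in\{-1,0,1\}$ are all distinct. Hence $\phi_e'$ has no constant term, and the coefficient of $\sin(\lambda_jy)$ in $\phi_{e(j)}$ is $1/(2\sqrt K\lambda_j)$.

A type is a pair $x=(i,\sigma)$, made of a block $i\in\{1,\dots,d\}$ and a vector $\sigma\in\{-1,1\}^L$. For a sequence of types, let $N_i$ be the number of draws in block $i$, let $Y_i\in\R^L$ be $h$ times the sum of their sign vectors, and let $\omega_i=\vartheta(4N_i/B)$. We define the vector $Z=((Q_j)_{j\le KL},(G_e)_{e\le L})$ by
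\begin{equation}\label{eq:Z}
Q_j=\frac1{\sqrt d}\sum_{i=1}^d\omega_i\sqrt2\sin(\lambda_jY_{i,e(j)}),\qquad
G_e=\frac1{\sqrt d}\sum_{i=1}^d\omega_i\,\phi_e(Y_{i,e}).
\end{equation}
We abbreviate this as $Z=d^{-1/2}\sum_i\omega_i\Psi(Y_i)$.

\emph{The interaction.} For $(u,q)\in\R^2$ of norm $\rho$, and $\zeta$ a standard normal variable, let
\begin{gather*}
k(u,q)=\kappa\,\vartheta\Big(\frac{\log\rho}{\log M}\Big),\qquad w_0(u,q)=k\,uq-\frac{k^2u^2}2,\\
w(u,q)=w_0(u,q)-\Lambda(u),\qquad\Lambda(u)=\log\E\,\ee^{w_0(u,\zeta)} ,
\end{gather*}
with $k(0,0)=\kappa$. Thus $k=\kappa$ for $\rho\le M$ and $k=0$ for $\rho\ge M^2$, and
\begin{equation}\label{eq:norm}
\E\,\ee^{w(u,\zeta)}=1\quad\text{for every }u .
\end{equation}
We put
\[
F(Z)=\exp\sum_{j=K+1}^{KL}w(u_j,Q_j),\qquad u_j=\lambda_jG_{e(j)-1}.
\]

\emph{The design.} An urn contains $B$ tickets for each block. Under $P_0$, we draw $n$ tickets without replacement, and give them independent uniform sign vectors. The law $P$ of the sequence of types has a density proportional to $F(Z)$ with respect to $P_0$. It is exchangeable, and we take the design associated with it in Lemma \ref{lem:transfer}. The urn creates a small repulsion inside each block, and the weights $\omega_i$ switch off the few blocks whose tickets may be close to running out.

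\subsubsection{Preliminary results}

Let $H$ be a smooth function with $\|\nabla^2H\|\le\delta\le1/2$, and consider the law with density proportional to $\exp\{H(z)-|z|^2/2\}$, whose moments we mark with a star. For a smooth $\varphi$ with bounded gradient,
\begin{equation}\label{eq:BL}
\frac{|\E^*\nabla\varphi|^2}{1+\delta}\le\Var^*\varphi\le\frac{\E^*|\nabla\varphi|^2}{1-\delta}.
\end{equation}
The upper bound is the inequality of \citet{bra:lie:76}. For the lower bound, integration by parts gives $\E^*\nabla\varphi=\Cov^*(\varphi,z-\nabla H)$ and shows that $z-\nabla H$ has covariance matrix $\E^*(\mathrm{Id}-\nabla^2H)$, and one applies the Cauchy-Schwarz inequality. If $H$ depends on a real parameter $t$, we also have
\begin{equation}\label{eq:second}
\partial_t^2\log\E\,\ee^{H(\zeta,t)}=\E^*H_{tt}+\Var^*H_t ,
\end{equation}
where $\zeta$ is a standard normal vector.

\begin{lemma}\label{lem:w}
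Let $\varepsilon=\kappa/\log M$. The function $w$ and its derivatives up to order five are $M^{O(1)}$, and
\begin{equation}\label{eq:hess}
w_{uu}=-k^2+O(\varepsilon),\quad w_{uq}=k+O(\varepsilon),\quad w_{qq}=O(\varepsilon),\quad|\nabla k|=O(\varepsilon/M).
\end{equation}
If $\rho\le M/2$, then $w(u,q)=\kappa uq-\kappa^2u^2/2+O(\ee^{-M^2/16})$.
\end{lemma}

\begin{proof}
The first claim holds for $w_0$, which vanishes for $\rho\ge M^2$. It holds for $\Lambda$ too, because the derivatives of $\Lambda$ are polynomials in tilted expectations of products of derivatives of $w_0$.

We have $|\nabla k|=O(\varepsilon/\rho)$ and $\|\nabla^2k\|=O(\varepsilon/\rho^2)$, and these derivatives vanish for $\rho<M$. This gives \eqref{eq:hess} for $w_0$. Apply \eqref{eq:BL} and \eqref{eq:second} to $H(z,u)=w_0(u,z)$. We get $\Var^*k=O(\varepsilon^2/M^2)$, and then $\Var^*H_u=\E^*k^2+O(\varepsilon)$. Hence $\Lambda''=O(\varepsilon)$, and \eqref{eq:hess} holds for $w$.

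Finally, let $|u|\le M/2$. The quantities $w_0(u,\zeta)$ and $\kappa u\zeta-\kappa^2u^2/2$ agree when $|\zeta|\le M/2$, and both are at most $\zeta^2/4$ otherwise. The exponential of the second one has mean one, so that $\Lambda(u)=O(\ee^{-M^2/16})$.
\end{proof}

Call a positive function $\Phi$ of $Z$ \emph{regular} if its partial derivatives up to order five are bounded by $M^{O(1)}\Phi$. The dimension of $Z$ is at most $M$, so a regular function satisfies
\begin{equation}\label{eq:reg}
\Phi(z+v)\le\Phi(z)\exp(M^{O(1)}|v|).
\end{equation}
By Lemma \ref{lem:w}, $F$ is regular and $\log F=M^{O(1)}$. We need a version of Lindeberg's replacement argument with a relative error.

\begin{lemma}\label{lem:lind}
Let $\Phi$ be regular, and let $W$ be a sum of $d$ independent vectors of norm at most $M^{O(1)}d^{-1/2}$. Let $W'$ be a Gaussian vector whose means and covariances differ from those of $W$ by $O(d^{-1/4})$. Then, for every $z$ and every multi-index $\alpha$ with $|\alpha|\le2$,
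\[
|\E\,\partial^\alpha\Phi(z+W)-\E\,\partial^\alpha\Phi(z+W')|\le M^{O(1)}d^{-1/4}\,\E\,\Phi(z+W).
\]
\end{lemma}

\begin{proof}
Replace the summands one at a time by Gaussian vectors with the same first two moments. By Taylor's formula and \eqref{eq:reg}, each replacement changes $\E\,\partial^\alpha\Phi$ by at most $M^{O(1)}d^{-3/2}$ times the current value of $\E\Phi$. The case $\alpha=0$ shows that all these values are within a factor $2$ of the initial one. The total error is thus $M^{O(1)}d^{-1/2}\E\Phi$.

Next, interpolate linearly between the two means and between the two covariance matrices. The derivative of $\E\,\partial^\alpha\Phi$ along this path involves at most two more derivatives of $\Phi$, and is bounded by $M^{O(1)}d^{-1/4}\E\Phi$. We conclude as before, starting with $\alpha=0$.
\end{proof}

\subsubsection{The interaction between two blocks}

Fix vectors $y_i\in\R^L$, weights $\omega_i\in[0,1]$ and integers $R_i\ge0$. Let $Y_i$ be $y_i$ plus $h$ times a sum of $R_i$ independent uniform sign vectors, and let
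\[
\Gamma=\E F(Z),
\]
with $Z$ as in \eqref{eq:Z}. For a type $x=(i,\sigma)$, we write $\partial_x=\sigma\cdot\nabla_{y_i}$. The following estimate is the central step of the proof.

\begin{lemma}\label{lem:core}
Suppose that at most $4d^{3/4}$ weights differ from $1$, and that for some $s\in(0,1]$ we have $s/3\le h^2R_i\le2s$ whenever $\omega_i>0$. Then, for all $(y_i)$ and all types $x,x'$ in different blocks,
\[
\partial_x\partial_{x'}\log\Gamma=O\Big(\frac{\kappa}{ds}\Big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to a shift of $Z$.} For $x=(i,\sigma)$, let $\xi=\sqrt s\,\omega_i\,\E\{\sigma\cdot\nabla\Psi(Y_i)\}$, and define $\xi'$ in the same way from $x'=(i',\sigma')$. For $t\in\R^2$, put
\[
\tilde\Gamma(t)=\E F(Z+t_1\xi+t_2\xi').
\]
Since $i\ne i'$,
\[
d\,\partial_x\partial_{x'}\Gamma=\omega_i\omega_{i'}\,\E\,\nabla^2F(Z)\big[\sigma\cdot\nabla\Psi(Y_i),\ \sigma'\cdot\nabla\Psi(Y_{i'})\big].
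\]
Removing the terms $i$ and $i'$ from $Z$ changes $\nabla F(Z)$ and $\nabla^2F(Z)$ by $M^{O(1)}d^{-1/2}F(Z)$, and makes them independent of $(Y_i,Y_{i'})$. Hence $ds\,\partial_x\partial_{x'}\Gamma=\partial_1\partial_2\tilde\Gamma(0)+M^{O(1)}d^{-1/2}\Gamma$, and similarly for the first derivatives. Therefore
\[
ds\,\partial_x\partial_{x'}\log\Gamma=\partial_1\partial_2\log\tilde\Gamma(0)+o(1),
\]
and we have to show that the right-hand side is $O(\kappa)$.

\emph{Step 2: moments.} Let $\tau_j=\lambda_j\sqrt s$. If $\omega_i>0$ and $|\nu|\le4\lambda_{KL}$, then
\begin{equation}\label{eq:char}
|\E\exp(\mathrm i\nu Y_{i,e})|=|\cos(h\nu)|^{R_i}\le\exp(-s\nu^2/6).
\end{equation}
We use this bound, the bound $|\phi_e'|\le1$, and $\Var Y_{i,e}\le2s$. They give the following facts.
\begin{enumerate}[label=(\alph*)]
\item The $Q_j$-coordinates of $\xi$ and $\xi'$ are at most $\sqrt2\,\tau_j\ee^{-\tau_j^2/6}$ in absolute value, and their $G_e$-coordinates are at most $\sqrt s$.
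\item $\Var Q_j\le\min(2,4\tau_j^2)$ and $\Var G_e\le2s$.
\item $\Var Q_j=1+O(\ee^{-\tau_j^2/3}+d^{-1/4})$.
\item If $\tau_j^2>24\log d$, then $\E Q_j$, the $Q_j$-coordinates of $\xi$ and $\xi'$, and $\Cov(Q_j,Q_{j'})$ for $j'<j$ are all $O(1/d)$.
\end{enumerate}
For (d), note that $\lambda_j\pm\lambda_{j'}\ge\lambda_j/2$. Coordinates of $Z$ that belong to different stages are independent.

\emph{Step 3: removing the high frequencies.} Let $j_*$ be the largest $j\in\{K+1,\dots,KL\}$ with $\tau_j^2\le24\log d$, or $j_*=K$ if there is none. We remove from $F$ the factors with $j>j_*$, one stage at a time, beginning with the last stage.

When stage $e$ is reached, $G_e$ no longer appears, since it enters only the factors of stage $e+1$. Condition on the earlier stages. By (c), (d) and Lemma \ref{lem:lind}, we may replace the $Q_j$ of stage $e$ by a Gaussian vector in which those with $j>j_*$ are independent standard normal variables, independent of the others, while the others keep their means and covariances. By (d) we may also drop the shifts of the coordinates $j>j_*$. Their factors then integrate to one, by \eqref{eq:norm}.

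Once this is done, we replace the variables of the earlier stages by Gaussian ones with the same moments. All these operations change $\tilde\Gamma$ and its first two derivatives at $0$ by $M^{O(1)}d^{-1/4}\tilde\Gamma(0)$, and hence change $\partial_1\partial_2\log\tilde\Gamma(0)$ by $o(1)$. If $j_*=K$, no factor is left and the proof is complete.

\emph{Step 4: the frequency $j_*$.} Write the remaining variables, with their shifts, as affine functions of $t$ and of a standard normal vector $z$. We use separate coordinates of $z$ for each stage, and choose them so that $Q_{j_*}$ depends on $z$ only through $\sqrt v\,z_1$, where $v=\Var Q_{j_*}$. Then $u_{j_*}$ does not depend on $z_1$. We must bound the Hessian in $t$ of $\log\E\,\ee^{H}$, where
\[
H(z,t)=w(u_{j_*},Q_{j_*})+\sum_{K<j<j_*}w(u_j,Q_j).
\]
By (a) and (b), the gradients of $u_j$ and $Q_j$ with respect to $(z,t)$ have norm $O(\tau_j)$. Since $\|\nabla^2w\|=O(\kappa)$, the Hessian of the sum over $j<j_*$ has norm
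\[
O\Big(\kappa\sum_{j<j_*}\tau_j^2\Big)=O(\kappa\,\ell^{-2}\log d)=O(\varepsilon).
\]

We first integrate over $z_1$, and let $T=\log\E_{z_1}\ee^H$. Take any line in the space of the other variables $(z_2,z_3,\dots,t)$, parametrized at unit speed by $\theta$. Let $\alpha$ and $\beta$ be the derivatives of $u_{j_*}$ and $Q_{j_*}$ along it, and write $\tau=\tau_{j_*}$. Then $\alpha=O(\tau)$ and $\beta=O(\tau\ee^{-\tau^2/6})$. By (c) and $\tau^2\le24\log d$,
\begin{equation}\label{eq:ab}
\beta=O(1),\quad\alpha\beta=O(1),\quad(v-1)\alpha^2=O(1),\quad\varepsilon(1+\alpha^2)=O(\kappa).
\end{equation}
From \eqref{eq:hess}, with $k=k(u_{j_*},Q_{j_*})$, we have $H_{z_1z_1}=O(\varepsilon)$ and
\begin{align*}
H_{\theta\theta}&=-k^2\alpha^2+2k\alpha\beta+O\{\varepsilon(1+\alpha^2)\},\\
H_{\theta z_1}&=\sqrt v\,k\alpha+O\{\varepsilon(1+|\alpha|)\}.
\end{align*}
By \eqref{eq:BL}, $\Var^*k=O(\varepsilon^2/M^2)$. The two bounds in \eqref{eq:BL} then give $\Var^*H_\theta=v\alpha^2\E^*k^2+O\{\varepsilon(1+\alpha^2)\}$. The large terms cancel in \eqref{eq:second}, and \eqref{eq:ab} yields
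\[
T_{\theta\theta}=(v-1)\alpha^2\,\E^*k^2+2\alpha\beta\,\E^*k+O\{\varepsilon(1+\alpha^2)\}=O(\kappa).
\]
Thus $\|\nabla^2T\|=O(\kappa)$ everywhere. A last application of \eqref{eq:BL} and \eqref{eq:second}, to the integration of $\ee^T$ over $(z_2,z_3,\dots)$, shows that the Hessian in $t$ of $\log\E\,\ee^H$ has norm $O(\kappa)$.
\end{proof}

\subsubsection{Verification of Assumption \ref{H1}}

Fix a history $a$ with $r\ge2$. Let $B_i$ be the number of tickets of block $i$ left in the urn, and let $B_+=\sum_iB_i$, so that $B_+\ge n(d^{1/4}-1)$. Write $\bar F(\cdot)$ for the conditional expectation of $F(Z)$ under $P_0$, given a history. For $x=(i,\sigma)$ and $x'=(i',\sigma')$ such that $(a,x,x')$ has positive probability,
\begin{equation}\label{eq:ratio}
\frac{p(x'|a,x)}{p(x'|a)}=\frac{B_+}{B_+-1}\Big(1-\frac{\one\{i=i'\}}{B_i}\Big)\frac{\bar F(a,x,x')\,\bar F(a)}{\bar F(a,x)\,\bar F(a,x')} .
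\end{equation}
The first factor is $1+o(1/n)$.

Draw a set $W$ of $r-2$ tickets from the remaining urn, and let $R=(R_i)$ be its block counts. Let $\Gamma_R$ be the function $\Gamma$ for these counts and the weights $\omega_i=\vartheta\{4(N_i(a)+R_i)/B\}$, and let $\bar\Gamma=\E\,\Gamma_R$. These functions and their derivatives are evaluated at $y_i=Y_i(a)$.

\begin{lemma}\label{lem:taylor}
The last factor in \eqref{eq:ratio} equals $1+D(x,x')+o(1/n)$, where $D(x,x')=h^2\,\partial_x\partial_{x'}\log\bar\Gamma$.
\end{lemma}

\begin{proof}
As a function of the real variables $Y_i$ and $N_i/B$, the quantity $F(Z)$ has partial derivatives up to order three bounded by $M^{O(1)}F(Z)$. Note that $1/B\le h^2$ and $M^{O(1)}h^3=o(1/n)$. By Taylor's formula, up to a relative error $M^{O(1)}h^3$, adding a draw of type $x$ amounts to applying the operator $1+\mathcal A_x$, where
\[
\mathcal A_x=h\,\partial_x+\tfrac12h^2\partial_x^2+\partial/\partial N_i .
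\]
Let $\mathcal D_i$ be the average of $\mathcal A_{(i,\sigma)}$ over $\sigma$. The term of order $h$ cancels, so that $\mathcal D_i\Gamma_R=M^{O(1)}h^2\Gamma_R$. To the same precision, adding or removing a draw with uniform signs in block $i$ amounts to applying $1+\mathcal D_i$ or $1-\mathcal D_i$.

Fix two distinct tickets $\mathsf t,\mathsf t'$ in the blocks $i,i'$. If they belong to $W$, replace them by tickets drawn outside $W\cup\{\mathsf t,\mathsf t'\}$, whose blocks we call $\iota$ and $\iota'$. The resulting set has the law of the last $r-2$ tickets given $(a,x,x')$. Therefore
\begin{multline*}
\bar F(a,x,x')=\E\Big[\big\{1+\mathcal A_x+\mathcal A_{x'}+h^2\partial_x\partial_{x'}\\
+\one\{\mathsf t\in W\}(\mathcal D_\iota-\mathcal D_i)+\one\{\mathsf t'\in W\}(\mathcal D_{\iota'}-\mathcal D_{i'})\big\}\Gamma_R\Big]+o(1/n)\bar\Gamma .
\end{multline*}
Drawing the replacement of $\mathsf t$ without regard to $\mathsf t'$ changes the law of $(W,\iota)$ by $O(1/n)$ in total variation. The term containing $\one\{\mathsf t\in W\}$ thus depends on $x$ only, up to $o(1/n)\bar\Gamma$, and the next term is the same function of $x'$. So there is a function $\alpha(x)=h\,\partial_x\log\bar\Gamma+M^{O(1)}h^2$, of size $M^{O(1)}h$, such that
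\begin{align*}
\bar F(a,x,x')/\bar\Gamma&=1+\alpha(x)+\alpha(x')+h^2(\partial_x\partial_{x'}\bar\Gamma)/\bar\Gamma+o(1/n)\\
&=\{1+\alpha(x)\}\{1+\alpha(x')\}+D(x,x')+o(1/n).
\end{align*}
We average over $x'$, and then over $x$, under $P_0$. The term $D$ is odd in $\sigma'$ and disappears. Conditioning on $x$ changes the law of $x'$ by $O(1/B_+)$. With $\bar\alpha$ the mean of $\alpha$ for the first draw after $a$, we get
\[
\frac{\bar F(a,x)}{\bar\Gamma}=\{1+\alpha(x)\}(1+\bar\alpha)+o(1/n),\qquad
\frac{\bar F(a)}{\bar\Gamma}=(1+\bar\alpha)^2+o(1/n).
\]
Since $D=M^{O(1)}h^2$, the lemma follows.
\end{proof}

It remains to bound $D$. By \eqref{eq:Z}, $\partial_x\log F(Z)=M^{O(1)}d^{-1/2}$. The derivative $\partial_x\partial_{x'}\log F(Z)$ is $M^{O(1)}d^{-1/2}$ if $i=i'$, and $M^{O(1)}d^{-1}$ if $i\ne i'$. Now $\partial_x\partial_{x'}\log\bar\Gamma$ is a tilted mean of this second derivative, plus a tilted covariance of first derivatives, and so it obeys the same bounds. We distinguish three cases.

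\emph{Same block.} Here $D=M^{O(1)}\sqrt d/n=o(1/B)$. As $B_i\le B\le n$, the ratio \eqref{eq:ratio} is at most $1$ for large $n$.

\emph{Different blocks, $r\le n/d$.} Here $D=M^{O(1)}/n=o(1/r)$.

\emph{Different blocks, $r>n/d$.} Let $s=r/n$. We have
\begin{equation}\label{eq:mix}
\partial_x\partial_{x'}\log\bar\Gamma=\E^*(\partial_x\partial_{x'}\log\Gamma_R)+\Cov^*(\partial_x\log\Gamma_R,\partial_{x'}\log\Gamma_R),
\end{equation}
where the star now refers to the law of $R$ tilted by $\Gamma_R$. Call $R$ \emph{typical} if $|R_i-\E R_i|\le n^{3/5}$ for all $i$. By the inequality of \citet{hoe:63} for sampling without replacement, $R$ is atypical with probability at most $2d\exp(-2n^{1/5})$. Since $|\log F|\le d^{1/8}$, the tilted probability is smaller than any power of $1/n$, and atypical values can be ignored in \eqref{eq:mix}.

Let $R$ be typical. At most $4n/B\le4d^{3/4}$ weights differ from $1$. If $\omega_i>0$, then $B/2\le B_i\le B$, while $B_+=\{1+o(1)\}dB$. As $\E R_i=(r-2)B_i/B_+$ and $r/d\ge n^{4/5}$, it follows that $s/3\le h^2R_i\le2s$. By Lemma \ref{lem:core}, the first term in \eqref{eq:mix} is $O\{\kappa/(ds)\}$.

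For the second term, changing one $R_i$ by one changes $\Gamma_R$ and $\partial_x\Gamma_R$ by $M^{O(1)}h^2\Gamma_R$, by Taylor's formula and the symmetry of the signs. Over the typical values of $R$, the quantity $\partial_x\log\Gamma_R$ therefore varies by $M^{O(1)}h^2dn^{3/5}$. The covariance is $M^{O(1)}d^4n^{-4/5}=o(1/d)$. Since $h^2/(ds)=1/r$, we conclude that $D=O(\kappa/r)$.

We now fix $K$ so large that this last bound is at most $1/(4r)$, and that $\kappa$ is small enough for the previous lemmas. In all three cases, the ratio \eqref{eq:ratio} is then at most $1+1/(2r)$ for large $n$. By Lemma \ref{lem:transfer}, the design satisfies \ref{H1}.

\subsubsection{A Lipschitz statistic with large fluctuations}

Adding or removing one draw changes $G_L$ by at most $d^{-1/2}\{h+O(1/B)\}=\{1+o(1)\}n^{-1/2}$. Hence
\[
f=\sqrt n\,G_L/3
\]
is Lipschitz for large $n$.

Let $Z^\circ$ be a centred Gaussian vector with the covariance matrix of $\Psi(Y)$, for $Y$ uniform on $[0,2\pi]^L$. Its stages are independent, its coordinates $Q_j$ are independent standard normal variables, and by the values of the Fourier coefficients of $\phi_e$,
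\[
G_e=\sum_{j:\,e(j)=e}\frac{Q_j}{\sqrt{8K}\,\lambda_j}+G'_e,
\]
where $G'_e$ is independent of the $Q_j$. Tilt the law of $Z^\circ$ by the density
\[
F^\circ=\prod_{j>K}\exp(\kappa u_jQ_j-\kappa^2u_j^2/2).
\]
Given the earlier stages, this adds $\kappa\lambda_jG_{e-1}$ to each $Q_j$ of stage $e\ge2$. It therefore adds $\kappa(K/8)^{1/2}G_{e-1}=2G_{e-1}$ to $G_e$. Under the tilted law, the vector is centred Gaussian, with
\[
G_1=G_1^\circ,\qquad G_e=2G_{e-1}+G_e^\circ\quad(e\ge2),
\]
where the $G_e^\circ$ are independent and have their untilted laws. In particular $\sd G_e\le2^e$, and
\[
\varsigma:=\sd G_L\ge\frac{2^{L-1}}{\sqrt{8K}\,\ell}.
\]

Since $2^L\lambda_{KL}\le M^{1/2}$, all the pairs $(u_j,Q_j)$ have norm at most $M/2$ with tilted probability $1-o(1)$. On this event $F=\{1+o(1)\}F^\circ$, by Lemma \ref{lem:w}. Moreover $\E F(Z^\circ)=1$, as we see by applying \eqref{eq:norm} from the last stage backwards. The tilts of the law of $Z^\circ$ by $F$ and by $F^\circ$ are thus at total variation distance $o(1)$.

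We finally return to the design. By Hoeffding's inequality and $|\log F|\le d^{1/8}$, we may restrict attention to block counts with $|N_i-n/d|\le n^{3/5}$ for all $i$. Given such counts, $P_0$ is of the form considered in Lemma \ref{lem:core}, with $y_i=0$, $\omega_i=1$ and $s=1$. All the frequencies in $\Psi$ are multiples of $\ell$. By \eqref{eq:char}, the means and covariances of $Z$ then differ from those of $Z^\circ$ by $o(1/d)$.

Let $\psi\ge0$ be smooth and bounded, with bounded derivatives. As $\varsigma\ge1$ for large $n$, the function $F\cdot\{1+\psi(G_L/\varsigma)\}$ is regular. Applying Lemma \ref{lem:lind} to this function and to $F$, we find that the expectation of $\psi(G_L/\varsigma)$ under $P$ tends to $\E\psi(\zeta)$. Hence $3f(S)/(\sqrt n\,\varsigma)$ converges in distribution to a standard normal variable. Since $L$ is of order $\log n/\log\log n$, we have $\varsigma\ge n^{2c/\log\log n}$ for an absolute constant $c>0$ and all large $n$. The probabilities that $f(S)\ge n^{1/2+c/\log\log n}$ and that $f(S)\le-n^{1/2+c/\log\log n}$ therefore both tend to $1/2$. \qed

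\subsection{Proof of Proposition \ref{pr:notNA}}

Divide the population into the groups $\{1,2,3\}$ and $\{4,5,6\}$. Give probability $1/9$ to each of the six pairs contained in a group, and probability $1/27$ to each of the nine other pairs. Then $\pi_k=1/3$ and $\pi_{kl}\le\pi_k\pi_l$, which for $n=2$ is all that \ref{H1} requires. However,
\[
\Cov\{I_1,\max(I_2,I_3)\}=\frac29-\frac13\Big(\frac23-\frac19\Big)=\frac1{27}>0 .
\]
\qed

\subsection{Proof of Proposition \ref{pr:SR}}

A polynomial is called stable if it does not vanish when all its variables have a positive imaginary part. Let $g$ be a non-constant stable polynomial with non-negative coefficients, and let $v_k\ge0$. Then $\sum_kv_k\partial_kg$ is stable or zero. For positive $v_k$ this follows from the Gauss-Lucas theorem applied to $u\mapsto g(z+uv)$, and the general case follows from Hurwitz's theorem.

In Till\'e's procedure, the current sample starts as $U$, with generating polynomial $\prod_kz_k$. At each step, one unit $k$ of the current sample is eliminated, with a probability $v_k$ that depends only on $k$ and on the step. The generating polynomial $g$ is thus replaced by $\sum_kv_k\partial_kg$, and remains stable.

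In Chao's procedure, the initial reservoir has generating polynomial $z_1\cdots z_n$. When unit $t$ arrives, it is rejected with a fixed probability $v_t$. Otherwise it replaces a unit of the reservoir, and the probability $v_k$ that it replaces $k$ depends only on $k$ and $t$. So $g$ is replaced by $\sum_{k\le t}v_k\partial_k(z_tg)$, which is stable.

The generalized Midzuno method selects the complement of a sample drawn by Till\'e's procedure \citep[Section 6.3.5]{til:06}. Taking complements replaces $g$ by $z_1\cdots z_N\,g(1/z_1,\dots,1/z_N)$, which preserves the stability of a real polynomial. \qed

\subsection{Proof of Proposition \ref{pr:brewer}}

Units $1$ and $2$ are both left out exactly when the three draws fall in $\{3,4,5\}$. At the first draw, the weights are $198.99$ for units $1$ and $2$, and $0.34\times2.66/0.66>1.37$ for the others. One of the latter is selected with probability greater than $0.01$.

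The rescaled probabilities are then $99/133$ and $34/133$, for two units each. The weights are proportional to $99\times167/34<487$ and $34\times232/99>79.6$, so that the second draw falls in $\{3,4,5\}$ with probability greater than $0.14$. The third one does so with probability $0.34/2.32>0.14$. Therefore
\[
\pi_{12}-\pi_1\pi_2=Pr(1\notin S,\,2\notin S)-0.01^2>0.01\times0.14^2-0.01^2>0 .
\]
\qed

\end{document}
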